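# ON EXTENDING POINT-BASED APPROXIMATIONS FROM NEWTON'S METHOD TO THE SECANT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point-based approximation for the Secant method, in the sense of Argyros, becomes one for Newton's method, in the sense of Robinson, when its two nodes coincide. We ask whether every approximation of Robinson's kind, on a closed convex subset of a Banach space $X$ and with values in an arbitrary Banach space, arises in this way. The answer is yes if $X$ has an equivalent 2-smooth norm, and no if $X$ does not have type 2. For Banach lattices and UMD spaces it is therefore yes exactly when $X$ has type 2, and for infinite-dimensional $L_p$ exactly when $2\le p<\infty$. If the secant models must be linear combinations of the Newton models and affine maps, we obtain a criterion valid in every Banach space. The optimal loss in the constants is then of order $\log n$ for the maximum norm on $\mathbf R^n$.

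*Mathematics Subject Classification:* 65J15, 49J52, 46B07, 46B80.

*Keywords:* Banach space, Secant method, Newton's method, point-based approximation, type 2, duality map.

## 1. Introduction

This study concerns the approximations used in iterative methods for an equation

$$F(x)=0, \tag{1.1}$$

where $F$ maps a subset $D$ of a real Banach space $X$ into a real Banach space $Y$ and need not be differentiable.

Robinson [13] replaced the linearization of $F$ at $u$ by a possibly nonlinear model $B(u,\cdot)$, called a point-based approximation (PBA). Newton's method then reads $B(x_n,x_{n+1})=0$. Argyros [2] used models $A(u,v,\cdot)$ with two nodes to study the Secant method $A(x_{n-1},x_n,x_{n+1})=0$.

One cannot compare the two notions by asking which operators have such approximations, because $F$ is always a model of itself. One has to compare the approximations. The diagonal $A(u,u,\cdot)$ of a secant PBA is a Newton PBA, and we ask for the converse:

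*Is every Newton PBA the diagonal of a secant PBA?*

In the familiar cases the secant model comes from a representation of $F$. For smooth $F$ one integrates $F'$ along a segment. For the compositions of a smooth and a Lipschitz map treated in [13], one does the same with the smooth factor. The closest work known to us is that of Griewank, Streubel, Lehmann, Radons and Hasenfelder [6]. For maps on $\mathbf R^n$ given by programs built from smooth functions and the absolute value, they construct piecewise linear secant models that reduce to the tangent models when the nodes merge. Their construction and constants depend on the program. We have not found the general question in the literature.

The answer depends on the geometry of $X$.

- If $X$ is 2-smooth, an explicit formula extends every Newton PBA. In Hilbert space it multiplies the constant by at most 4 (Theorem 1).
- If $X$ does not have type 2, some Newton PBA on the unit ball of a closed subspace of $X$, with values in a suitable Banach space, has no extension of any form (Theorem 2). This is our main result.
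- Extensions built linearly from the Newton models and affine maps always exist if and only if $X$ has a Lipschitz norming map (Definition 2 and Theorem 3).

To prove Theorem 2, we turn an extension into a linear operator commuting with translations, and average it over random planes. Without type 2, the limit has a locality property that is incompatible with interpolation at two nodes. Section 2 contains these steps, Section 3 the theorems, and Section 4 the examples.

## 2. Preliminary results

We write $\operatorname{Lip}$ for the least Lipschitz constant and $|\cdot|$ for Euclidean norms. The letter $\gamma$ denotes a standard Gaussian vector, and $\varepsilon_j$ are independent random signs. The space $X$ has *type* $p$ if $\mathbf E\|\sum\varepsilon_jx_j\|^p\le C\sum\|x_j\|^p$ for some $C$ and all finite families $(x_j)$. Using $\gamma_j$ in place of $\varepsilon_j$ gives the same notion. For standard facts on type and cotype see [1], [11].

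**Definition 1.** Let $F\colon D\to Y$. A map $B\colon D\times D\to Y$ is a *Newton PBA* for $F$ with constant $k$ if

$$\|F(w)-B(u,w)\|\le \tfrac k2\|u-w\|^2,\qquad \operatorname{Lip}\big(B(u,\cdot)-B(v,\cdot)\big)\le k\|u-v\|. \tag{2.1}$$

A map $A\colon D\times D\times D\to Y$ is a *secant PBA* for $F$ with constant $\ell$ if

$$\|F(w)-A(u,v,w)\|\le\ell\|u-w\|\,\|v-w\|, \tag{2.2}$$

$$\operatorname{Lip}\big(A(u,v,\cdot)-A(u',v',\cdot)\big)\le\ell\big(\|u-u'\|+\|v-v'\|\big). \tag{2.3}$$

All points range over $D$. If also $A(u,u,\cdot)=B(u,\cdot)$ for every $u$, we call $A$ a *secant extension* of $B$. The space $X$ has the *secant extension property* if every Newton PBA on a closed convex subset of $X$, with values in any Banach space, has a secant extension.

**Remark 1.** Condition (2.3) of [2], which compares $A(x,y,\cdot)$ with $A(u,v,\cdot)$, is printed with $d(x,u)+d(u,v)$. We read $d(x,u)+d(y,v)$, as the comparison with divided differences in [2] requires. The printed version, with $x=u=v$, would give $A(x,y,\cdot)=A(x,x,\cdot)$, and then every model would equal $F$. The center condition of [2] follows from our (2.3).

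**Definition 2.** A *norming map* is a map $J\colon X\to X^*$ with $J(0)=0$ and $\langle J(h),h\rangle=\|h\|^2$. We do not require $\|J(h)\|=\|h\|$. For $X\ne\{0\}$, let $\mu(X)\in[1,\infty]$ be the infimum of the Lipschitz constants of such maps.

A space is *2-smooth* if its modulus of smoothness is $O(t^2)$. Its duality map, the derivative of $\frac12\|\cdot\|^2$, is then a Lipschitz norming map [4, Section IV.5]. In $L_p$, $2\le p<\infty$, the second derivative of $\frac12\|\cdot\|^2$ gives the Lipschitz constant $p-1$.

We now describe the approximation used in Theorem 2. Let $\mathcal R$ be the space of functions $r\colon X\times X\to\mathbf R$ such that $|r(u,w)|\le C_r\|u-w\|^2$ for some $C_r$, and

$$\|r\|=\sup_{u\ne v}\frac{\operatorname{Lip}(r(u,\cdot)-r(v,\cdot))}{\|u-v\|}<\infty .$$

With $w_i=u+\frac iN(w-u)$ we have

$$|r(u,w_{i+1})-r(u,w_i)|\le (C_r+i\|r\|)N^{-2}\|u-w\|^2.$$

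Summing and letting $N\to\infty$ gives $|r(u,w)|\le\frac12\|r\|\,\|u-w\|^2$. It follows that $\mathcal R$ is a Banach space and that the evaluations $\operatorname{ev}_{u,w}$ belong to $\mathcal R^*$. For any $F\colon D\to\mathcal R^*$,

$$B(u,w)=F(w)-\operatorname{ev}_{u,w} \tag{2.4}$$

is a Newton PBA with $k=1$.

Put $r_z=r(\cdot+z,\cdot+z)$ and $[r]=\sup_{z\neq0}\|r_z-r\|/\|z\|$. Let $\mathcal S$ be the closure in $\mathcal R$ of $\{r:[r]<\infty\}$.

Suppose that $\varphi,\psi\colon X\to\mathbf R$ are Lipschitz and $\varphi\psi=0$. Whenever $(\varphi\otimes\psi)(u,w)=\varphi(u)\psi(w)$ is nonzero, it equals $(\varphi(u)-\varphi(w))(\psi(w)-\psi(u))$. Hence $\varphi\otimes\psi\in\mathcal R$. If $\varphi$ and $\psi$ also have Lipschitz derivatives, then $\varphi\otimes\psi\in\mathcal S$, and

$$\|\varphi\otimes\psi\|\le\operatorname{Lip}\varphi\operatorname{Lip}\psi,\qquad[\varphi\otimes\psi]\le\operatorname{Lip}\varphi'\operatorname{Lip}\psi+\operatorname{Lip}\varphi\operatorname{Lip}\psi'. \tag{2.5}$$

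**Lemma 1.** *Suppose that* (2.4) *has a secant extension on the closed unit ball of $X$. Then there are a constant $\kappa$ and linear maps $T_{u,v}$ $(u,v\in X)$ from $\mathcal R$ into the real Lipschitz functions on $X$ such that*

$$T_{u,u}=0,\qquad T_{u,v}r(u)=0,\qquad T_{u,v}r(v)=r(u,v), \tag{2.6}$$

$$\operatorname{Lip}(T_{u,v}r-T_{u',v'}r)\le\kappa\big(\|u-u'\|+\|v-v'\|\big)\|r\|, \tag{2.7}$$

$$T_{u,v}r(w+z)=T_{u-z,v-z}(r_z)(w). \tag{2.8}$$

*If $[r]<\infty$, then $T_{u,v}r$ is Fréchet differentiable and*

$$\operatorname{Lip}\big((T_{u,v}r)'\big)\le\kappa\big(2\|r\|+\|u-v\|\,[r]\big). \tag{2.9}$$

*Proof.* Let $A$ be the extension, with constant $\ell$. Put $\Psi_{u,v}=A(u,v,\cdot)-B(u,\cdot)$ and $\kappa=\ell+1$. By (2.2), $\Psi_{u,v}(u)=0$ and $\Psi_{u,v}(v)=\operatorname{ev}_{u,v}$. The function $r^N=N^{-2}r(N\cdot,N\cdot)$ has the same norm as $r$. Therefore

$$T^N_{u,v}r(w)=N^2\big\langle\Psi_{u/N,v/N}(w/N),r^N\big\rangle$$

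satisfies (2.6) and (2.7) on the ball of radius $N$. In particular, it is bounded by $\kappa\|r\|\,\|u-v\|\,\|w-u\|$. Its limit $T^\infty$ along a free ultrafilter satisfies (2.6) and (2.7) on $X$.

Choose an invariant mean on the abelian group $X$, and let $T_{u,v}r(w)$ be the mean of the bounded function

$$z\mapsto T^\infty_{u+z,v+z}(r_{-z})(w+z).$$

This preserves (2.6) and (2.7), and invariance gives (2.8).

Finally, let $\psi=T_{u,v}r$ and let $c$ be the right side of (2.9). By (2.6)–(2.8),

$$|\psi(w+z+h)-\psi(w+z)-\psi(w+h)+\psi(w)|\le c\|z\|\,\|h\|.$$

Thus $2^m(\psi(w+2^{-m}h)-\psi(w))$ converges as $m\to\infty$, and its limit differs from $\psi(w+h)-\psi(w)$ by at most $c\|h\|^2/2$. The limit is additive in $h$, bounded by $\|h\|\operatorname{Lip}\psi$, and $c\|h\|$-Lipschitz in $w$. This proves the last assertion. $\square$

Define $L_{u,v}r=(T_{u,v}r)'(0)$ for $[r]<\infty$. By continuity we obtain linear operators $L_{u,v}\colon\mathcal S\to X^*$ with

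$$L_{u,u}=0,\qquad\|L_{u,v}-L_{u',v'}\|\le\kappa\big(\|u-u'\|+\|v-v'\|\big). \tag{2.10}$$

The next lemma expresses the failure of type 2 in the form we need.

**Lemma 2.** *Suppose that $X$ does not have type 2. There are a closed subspace $X_0$ and a constant $K$ with the following property. For every $\delta\in(0,1)$ there are $x_1,\dots,x_n\in X_0$ and $x_1^*,\dots,x_n^*\in X_0^*$ such that the operators $U\xi=\sum\xi_jx_j$ and $V\xi=\sum\xi_jx_j^*$ on $\ell_2^n$ satisfy*

$$\sum_jx_j^*(x_j)=1,\qquad\mathbf E\|U\gamma\|^2\le K^2,\qquad\mathbf E\|V\gamma\|^2\le K^2, \tag{2.11}$$

$$\sum_j\|x_j\|^2\le\delta,\qquad\|V\|\le\delta^2. \tag{2.12}$$

*If $X$ has some type $p>1$, one can take $X_0=X$.*

*Proof.* Assume first that $X$ has type $p>1$. Then $X^*$ has finite cotype $q$. We use Pisier's $K$-convexity theorem [10] in its Gaussian form (see [11]). It gives a constant $K_0$ such that every $U\colon\ell_2^n\to X$ admits $V_0\colon\ell_2^n\to X^*$ with

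$$\sum_j\langle V_0e_j,Ue_j\rangle=(\mathbf E\|U\gamma\|^2)^{1/2},\qquad\mathbf E\|V_0\gamma\|^2\le K_0^2.$$

Since type 2 fails, for any $\sigma>0$ we can choose $U$ with $\mathbf E\|U\gamma\|^2=1$ and $\sum\|x_j\|^2\le\sigma^2$. Then $\|U\|\le\sigma$ and $\|V_0\|\le K_0$.

Take a maximal orthonormal family $\zeta_1,\dots,\zeta_m$ with $\|V_0\zeta_i\|>\delta^2/2$. Cotype gives $m^{1/q}\delta^2\le CK_0$, so $m$ is bounded independently of $\sigma$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of this family. Maximality gives $\|V_0\Pi\|\le\delta^2/2$, and Jensen's inequality gives $\mathbf E\|V_0\Pi\gamma\|^2\le K_0^2$. Moreover,

$$\tau=\sum_j\langle V_0\Pi e_j,Ue_j\rangle=1-\sum_{i\le m}\langle V_0\zeta_i,U\zeta_i\rangle\ge1-mK_0\sigma .$$

Choose $\sigma$ so that $\sigma^2\le\delta$ and $\tau\ge1/2$, and set $V=V_0\Pi/\tau$.

Assume now that $X$ has no type $p>1$. The same holds for every closed subspace of finite codimension. Such a subspace contains almost isometric copies of every $\ell_1^n$. It also contains almost isometric copies of every $\ell_{3/2}^n$, since $\ell_{3/2}$ embeds isometrically in $L_1$ (see [1] for both facts).

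Following Mazur's construction, choose successively subspaces $E_n$ that are 2-isomorphic to $\ell^n_{3/2}$. At step $n$, fix finitely many functionals that norm $E_1+\dots+E_n$ within a factor 2, and take all later subspaces in their common kernel. Each $E_n$ is then 4-complemented in the closed span $X_0$ of all the $E_n$.

In $\ell_{3/2}^n$ take $x_j=n^{-2/3}e_j$ and $x_j^*=n^{-1/3}e_j^*$. Then (2.11) holds with an absolute constant, and $\sum\|x_j\|^2=\|V\|=n^{-1/3}$. Transfer this system to $E_n$, compose the functionals with the projection, and take $n$ large. $\square$

For the next lemma, assume that $X$ has the operators of Lemma 1 and the systems of Lemma 2 with $X_0=X$. Let $\Gamma$ be a standard Gaussian $n\times2$ matrix. Define linear maps $G\colon\mathbf R^2\to X$, $P\colon X\to\mathbf R^2$ and $y\colon X\to\ell_2^n$ by

$$Gt=U\Gamma t,\qquad(Px)_b=\sum_j\Gamma_{jb}x_j^*(x),\qquad y(x)=\delta^{-1}\big(x_j^*(x)\big)_j .$$

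Note that $\|y\|\le\delta$. Put $\chi=e^{-|y|^2/2}$. For $f\in C_c^\infty(\mathbf R^2)$ define the random function

$$\hat f=\chi^2\cdot(f\circ P)\colon X\to\mathbf R .$$

Let $\xi,\eta$ be standard Gaussian vectors in $\mathbf R^n$, independent of each other and of $\Gamma$, and put

$$Z=1+\|G\|+\|P\|+\|U\xi\|+\|V\xi\|+\|U\eta\|+\|V\eta\|.$$

By (2.11) and the equivalence of Gaussian moments, each moment of $Z$ is bounded independently of $\delta$. Below, $C$ may depend on $K$, $\kappa$, and the given functions and points of the plane, but not on $\delta$ or $n$. We have

$$\operatorname{Lip}\hat f\le\delta\|f\|_\infty+\|P\|\operatorname{Lip}f,\qquad\operatorname{Lip}(\hat f\,')\le CZ^2. \tag{2.13}$$

**Lemma 3.** *Let $f,g\in C_c^\infty(\mathbf R^2)$ have disjoint supports, and let $a$ be a unit vector with $\partial_af(0)=\partial_ag(0)=0$. Then, for $s,s'\in\mathbf R^2$,*

$$\big|\mathbf E\big\langle L_{Gs,Gs'}(\hat f\otimes\hat g),Ga\big\rangle\big|\le C\delta. \tag{2.14}$$

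*Proof.* Put $\Lambda(\Gamma)=L_{Gs,Gs'}$. For a unit vector $c\in\mathbf R^2$, let $d_{j,c}$ denote differentiation with respect to $\Gamma$ in the direction $e_jc^{T}$. By (2.10), mollification in $\Gamma$ approximates $\Lambda$ uniformly by smooth operator-valued maps satisfying

$$\|\Lambda\|\le CZ,\qquad\Big\|\sum_j\zeta_j\,d_{j,c}\Lambda\Big\|\le C\|U\zeta\|\quad(\zeta\in\mathbf R^n). \tag{2.15}$$

It suffices to prove the estimate for a smooth $\Lambda$ with these properties.

Any polynomial in $y$ multiplied by $\chi$ is bounded and Lipschitz. Hence $\hat f$ depends smoothly on $\Gamma$ in the space of bounded Lipschitz functions, and $d_{j,c}\hat f=x_j^*\,\widehat{\partial_cf}$. The same is true after multiplication by polynomials in $y$. All tensors below lie in $\mathcal S$ by (2.5), and all integrands grow at most polynomially in $\Gamma$.

Since $Ga=\sum_j(\Gamma a)_jx_j$, Gaussian integration by parts writes the expectation in (2.14) as

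$$\sum_j\mathbf E\Big\langle(d_{j,a}\Lambda)(\hat f\otimes\hat g)+\Lambda\big(\hat f\otimes x_j^*\widehat{\partial_ag}\big)+\Lambda\big(x_j^*\widehat{\partial_af}\otimes\hat g\big),\;x_j\Big\rangle. \tag{2.16}$$

By (2.15), the first term contributes at most $C\sum\|x_j\|^2\le C\delta$. We estimate the second term. The third is treated in the same way, with the two factors interchanged.

As $\partial_ag(0)=0$, we can write $\partial_ag=t_1g_1+t_2g_2$ with smooth $g_1,g_2$. After multiplication by a cutoff equal to 1 on $\operatorname{supp}g$, these functions have compact supports disjoint from $\operatorname{supp}f$. Fix $b\in\{1,2\}$, and write $h=g_b$ and $d_i=d_{i,e_b}$. Since $\widehat{t_bh}=\sum_i\Gamma_{ib}x_i^*\hat h$, a second integration by parts gives

$$\sum_j\mathbf E\big\langle\Lambda(\hat f\otimes x_j^*\widehat{t_bh}),x_j\big\rangle=I_1+I_2+I_3,$$

where

$$\begin{aligned}
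I_1&=\sum_{i,j}\mathbf E\big\langle(d_i\Lambda)(\hat f\otimes x_i^*x_j^*\hat h),x_j\big\rangle,\\
I_2&=\sum_{i,j}\mathbf E\big\langle\Lambda(x_i^*\widehat{\partial_bf}\otimes x_i^*x_j^*\hat h),x_j\big\rangle,\\
I_3&=\sum_{i,j}\mathbf E\big\langle\Lambda(\hat f\otimes(x_i^*)^2x_j^*\widehat{\partial_bh}),x_j\big\rangle .
\end{aligned}$$

To bound these sums independently of $n$, introduce $\theta_\xi=\delta\sin\langle\xi,y\rangle$. Then

$$\|\theta_\xi\|_\infty\le\delta,\qquad\operatorname{Lip}\theta_\xi\le\|V\xi\|,\qquad\mathbf E_\xi[\xi_j\theta_\xi]=\delta y_j\,\mathbf E_\xi\cos\langle\xi,y\rangle=x_j^*\chi .$$

The last identity holds as a Bochner integral in the bounded Lipschitz functions. Using it for the index $j$, and in $I_1$ also for the index $i$, we obtain

$$\begin{aligned}
I_1&=\mathbf E\Big\langle\Big(\sum_i\eta_i\,d_i\Lambda\Big)\big(\hat f\otimes\theta_\eta\theta_\xi\,(h\circ P)\big),\,U\xi\Big\rangle,\\
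I_2&=\delta^2\,\mathbf E\Big\langle\Lambda\Big(\sum_iy_i\widehat{\partial_bf}\otimes y_i\chi\theta_\xi\,(h\circ P)\Big),\,U\xi\Big\rangle,\\
I_3&=\delta^2\,\mathbf E\Big\langle\Lambda\big(\hat f\otimes|y|^2\chi\theta_\xi\,((\partial_bh)\circ P)\big),\,U\xi\Big\rangle .
\end{aligned}$$

In $I_1$ we have $\operatorname{Lip}(\theta_\eta\theta_\xi(h\circ P))\le C\delta Z$, because two of the factors are bounded by $\delta$. So (2.5) and (2.15) give $|I_1|\le C\delta\,\mathbf EZ^4$.

The functions $\chi$ and $|y|^2\chi$, and the $\ell_2^n$-valued map $y\chi$, are bounded and Lipschitz with absolute constants. Thus the tensor in $I_3$ has norm at most $CZ^2$. The tensor in $I_2$ has the form $\langle H_1(u),H_2(w)\rangle$, where $H_1,H_2\colon X\to\ell_2^n$ have Lipschitz constants at most $CZ$. Its norm is also at most $CZ^2$, by the Cauchy–Schwarz inequality. Hence $|I_2|+|I_3|\le C\delta^2\,\mathbf EZ^4$. $\square$

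Our last lemma takes place in the plane. Put $e=(1,0)$.

**Lemma 4.** *There is no map $\Phi$ that assigns a function $\Phi(f,g)\in C^1(\mathbf R^2)$ to each pair $f,g\in C_c^\infty(\mathbf R^2)$ with disjoint supports, is linear in each argument when the other is fixed, and satisfies:*

(a) $\Phi(f,g)(e)-\Phi(f,g)(0)=f(0)g(e)$;

(b) $|\nabla\Phi(f,g)|\le C_0\operatorname{Lip}f\operatorname{Lip}g$, *with $C_0$ independent of $f$ and $g$*;

(c) *for every point $t$ and direction $a$, if $\partial_af(t)=\partial_ag(t)=0$, then $\partial_a\Phi(f,g)(t)=0$.*

*Proof.* Suppose that $\Phi$ exists. Fix $f$ and $t\notin\operatorname{supp}f$. By (c) and linearity, $\nabla\Phi(f,g)(t)=M\nabla g(t)$ for a matrix $M$ independent of $g$. By (c) again, $a\perp z$ implies $a\perp Mz$. Every nonzero vector is thus an eigenvector, and $M$ is a scalar $\alpha_f(t)$.

On a small disc outside $\operatorname{supp}f$, take $g=t_1$. Then $\partial_2\Phi(f,g)=0$ on the disc, so $\alpha_f=\partial_1\Phi(f,g)$ depends only on $t_1$ there. Taking $g=t_2$ shows that it depends only on $t_2$. Hence $\alpha_f$ is locally constant.

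Given $t,t'\notin\operatorname{supp}f$, split $f$ into finitely many functions supported in closed discs that avoid $t$ and $t'$. The complement of a disc is connected, and $\alpha_f(t)$ is linear in $f$. So $\alpha_f(t)=\alpha_f(t')$. Call this number $\alpha(f)$. Arguing likewise in the other argument, we obtain linear functionals $\alpha,\beta$ on $C_c^\infty(\mathbf R^2)$ with

$$\nabla\Phi(f,g)=\alpha(f)\nabla g+\beta(g)\nabla f .$$

Conditions (b) and (a) now give

$$|\alpha(f)|,\ |\beta(f)|\le C_0\operatorname{Lip}f, \tag{2.17}$$

$$\alpha(f)\big(g(e)-g(0)\big)+\beta(g)\big(f(e)-f(0)\big)=f(0)g(e). \tag{2.18}$$

If $f$ vanishes near $0$ and $e$, apply (2.18) to $(f,g)$ and $(g,f)$, where $g$ is a narrow bump at $e$. This gives $\alpha(f)=\beta(f)=0$.

Next let $f_0,f_1$ have disjoint supports and equal 1 near $0$ and $e$, respectively. By (2.18), $\alpha(f_0)-\beta(f_1)=1$ and $\alpha(f_1)=\beta(f_0)$. Consequently $\alpha(f)-\beta(f)=1$ for every $f$ that equals 1 near both points. Such an $f$ can have an arbitrarily small Lipschitz constant, which contradicts (2.17). $\square$

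**Remark 2.** The use of invariant means on Lipschitz functions is classical and belongs to the line of work begun by Lindenstrauss [8]. Hájek and Russo [7] use averaging over rotations to exclude projections from Lipschitz functions onto polynomials. Gaussian calculus as a link between type and nonlinear estimates goes back to Maurey and Pisier [11].

## 3. Extension analysis

We begin with the positive result. Given a Newton PBA, write $R(u,w)=F(w)-B(u,w)$ and

$$b(u,v)=\frac{R(u,v)-R(v,u)}{2\|v-u\|^2}\quad(u\ne v),\qquad b(u,u)=0 .$$

**Theorem 1.** *Let $J$ be a norming map on $X$ with Lipschitz constant $\mu$. Let $B$ be a Newton PBA with constant $k$ on any subset $D$ of $X$. Then*

$$A(u,v,w)=\tfrac12\big[B(u,w)+B(v,w)+R(v,u)\big]+\langle J(v-u),w-u\rangle\,b(u,v) \tag{3.1}$$

*is a secant extension of $B$ with constant $\ell=4\mu k$.*

*Proof.* Substitution gives $A(u,u,\cdot)=B(u,\cdot)$, $A(u,v,u)=F(u)$ and $A(u,v,v)=F(v)$. Let $M(u,v)$ be the operator $z\mapsto\langle J(v-u),z\rangle b(u,v)$. Since $\|b\|\le k/2$,

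$$\|M(u,v)\|\le\tfrac12\mu k\|u-v\|. \tag{3.2}$$

To prove (2.2), suppose that $\|v-w\|\le\|u-w\|$, so that $\|u-v\|\le2\|u-w\|$. The map $A(u,v,\cdot)-B(v,\cdot)$ vanishes at $v$ and has Lipschitz constant at most $\mu k\|u-v\|$. Hence

$$\|F(w)-A(u,v,w)\|\le\tfrac k2\|v-w\|^2+\mu k\|u-v\|\,\|v-w\|\le\tfrac52\mu k\|u-w\|\,\|v-w\|.$$

In the other case, compare with $B(u,\cdot)$.

To prove (2.3), it is enough to move one node at a time. Put $h=v-u$, $h'=v'-u$ and $\epsilon=\|v-v'\|$. We claim that

$$\|M(u,v')-M(u,v)\|\le\tfrac72\mu k\epsilon. \tag{3.3}$$

By (3.2) and symmetry we may assume $0<\|h\|\le\|h'\|$. Then $\epsilon\le2\|h'\|$, and (2.1) gives

$$\|R(u,v')-R(u,v)\|\le\|R(v,v')\|+k\|h\|\epsilon\le2k\|h'\|\epsilon,$$

$$\|R(v',u)-R(v,u)\|\le\|R(v',v)\|+k\|h\|\epsilon\le2k\|h'\|\epsilon .$$

Therefore

$$\|b(u,v')-b(u,v)\|\le\frac{2k\epsilon}{\|h'\|}+\frac k2\cdot\frac{\|h'\|^2-\|h\|^2}{\|h'\|^2}\le\frac{3k\epsilon}{\|h'\|}.$$

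Together with $\|J(h)\|\le\mu\|h'\|$ and $\|J(h')-J(h)\|\le\mu\epsilon$, this proves (3.3). The same argument applies to the node $u$. The average of the two Newton models contributes at most $k\epsilon/2$, so (2.3) holds with $\ell=4\mu k$. $\square$

**Remark 3.** Enforcing interpolation by a correction of rank one is the idea behind Broyden's update [3] and Gonzalez's discrete gradient [5]. Formula (3.1) applies it to nonlinear models. Since it uses the Newton models, it is not meant as a cheaper substitute for them.

In any Banach space one can use (3.1) with a Hahn–Banach choice of $J$ satisfying $\|J(h)\|=\|h\|$. The proof still gives (2.2) with $\ell=5k/2$, and (3.2) gives the center condition of [2] with $\ell_0=k$. The obstruction in the next theorem therefore comes from the full Lipschitz condition (2.3).

**Theorem 2.** *Let $X$ be a Banach space that does not have type 2. There are a closed subspace $X_0\subseteq X$ and a Banach space $Y$ such that every operator $F$ from the closed unit ball of $X_0$ into $Y$ has a Newton PBA, with $k=1$, that has no secant extension. If $X$ has some type $p>1$, one can take $X_0=X$.*

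*Proof.* Replace $X$ by the subspace $X_0$ of Lemma 2. Take $Y=\mathcal R^*$ and the approximation (2.4), and suppose that it has a secant extension. Then Lemmas 1 and 3 apply. We shall construct the map excluded by Lemma 4.

For $f,g\in C_c^\infty(\mathbf R^2)$ with disjoint supports, put $r=\hat f\otimes\hat g$ and

$$\Phi_\delta(f,g)(t)=\mathbf E\big[T_{0,Ge}\,r\,(Gt)\big].$$

This is linear in $f$ and in $g$, and vanishes at $t=0$. By (2.5), (2.7), (2.9) and (2.13), its gradient is bounded and Lipschitz, uniformly in $\delta$. Let $\delta=1/m$ tend to zero along a fixed free ultrafilter. By the Arzelà–Ascoli theorem, $\Phi_\delta(f,g)$ and its gradient converge locally uniformly. Call the limit $\Phi(f,g)$.

We first note that $PG$ is close to the identity. Its entries are $\sum_{i,j}\Gamma_{ib}\Gamma_{jc}x_i^*(x_j)$. By (2.11) we have $\mathbf E\,PG=I$, and each entry has variance at most $2\sum_{i,j}x_i^*(x_j)^2$. Thus

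$$\mathbf E\|PG-I\|^2\le8\|V\|^2\sum_j\|x_j\|^2\le8\delta^5. \tag{3.4}$$

Also $|y(Gt)|\le\delta Z|t|$.

*Condition (a).* By (2.6) and (3.4),

$$\Phi_\delta(f,g)(e)=f(0)\,\mathbf E\big[\chi(Ge)^2g(PGe)\big]\longrightarrow f(0)g(e).$$

*Condition (b).* By (2.5)–(2.7),

$$|\nabla\Phi_\delta(f,g)|\le\kappa\,\mathbf E\big[\|G\|^2\operatorname{Lip}\hat f\operatorname{Lip}\hat g\big].$$

Using (2.13) and letting $\delta\to0$, we obtain (b) with $C_0=\kappa\sup_\delta\mathbf EZ^4$.

*Condition (c).* Let $|a|=1$ and $\partial_af(t)=\partial_ag(t)=0$. By (2.8),

$$\partial_a\Phi_\delta(f,g)(t)=\mathbf E\big\langle L_{-Gt,\,G(e-t)}(r_{Gt}),Ga\big\rangle. \tag{3.5}$$

Put $f_t=f(\cdot+t)$ and $g_t=g(\cdot+t)$. The function $W(\zeta,s)=e^{-|\zeta|^2}f(s)$ on $\ell_2^n\times\mathbf R^2$ has second derivative bounded independently of $n$, and

$$\hat f(x+Gt)=W\big(y(x)+y(Gt),\,Px+PGt\big),\qquad\widehat{f_t}(x)=W\big(y(x),\,Px+t\big).$$

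The difference of these two functions of $x$ therefore has Lipschitz constant at most $CZ(\delta Z+\|PG-I\|)$. The same holds for $g$, so

$$\|r_{Gt}-\widehat{f_t}\otimes\widehat{g_t}\|\le CZ^2\big(\delta Z+\|PG-I\|\big).$$

By (2.10) and (3.4), replacing $r_{Gt}$ by $\widehat{f_t}\otimes\widehat{g_t}$ changes (3.5) by at most $C\delta$. Lemma 3 bounds the resulting expression by $C\delta$. Hence $\partial_a\Phi(f,g)(t)=0$.

This contradicts Lemma 4. $\square$

**Corollary 1.** *A Banach space with an equivalent 2-smooth norm has the secant extension property, and a space with this property has type 2. For Banach lattices and UMD spaces the three conditions are equivalent. In particular, an infinite-dimensional $L_p$ space has the property if and only if $2\le p<\infty$, and $c_0$ and $C[0,1]$ do not have it.*

*Proof.* The property is unaffected by equivalent renorming, so the first assertion follows from Theorems 1 and 2. A Banach lattice of type 2 has an equivalent 2-smooth norm by results of Figiel [9, Section 1.f]. A UMD space of type 2 has martingale type 2, and so has such a norm by Pisier's renorming theorem [12, Chapter 10]. Among the listed lattices, exactly the $L_p$ with $2\le p<\infty$ have type 2. $\square$

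**Remark 4.** We do not decide the secant extension property for spaces of type 2 without a Lipschitz norming map. The target in Theorem 2 is constructed from $X$, and we do not claim that it can be taken to be $\mathbf R$. For spaces with no type $p>1$, such as $L_1$ and $C[0,1]$, our counterexample is defined on the ball of a subspace.

In applications one wants the secant models to have the same form as the Newton models. Call an extension *admissible* if each $A(u,v,\cdot)$ is the sum of a continuous affine map and a finite linear combination of the models $B(x,\cdot)$. For such extensions the answer is complete.

**Theorem 3.** *Let $X\neq\{0\}$ be a Banach space. Every Newton PBA on a closed convex subset of $X$ has an admissible secant extension if and only if $\mu(X)<\infty$. Moreover, let $\lambda(X)$ be the infimum of the numbers $c$ for which admissible extensions always exist with $\ell\le ck$. Then*

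$$\frac{\mu(X)}{6\pi}\le\lambda(X)\le4\mu(X). \tag{3.6}$$

*Both statements remain true if only real-valued operators are considered.*

*Proof.* Extension (3.1) is admissible, which gives sufficiency and the upper bound. For the converse, consider on the closed unit ball

$$F(w)=\|w\|,\qquad B(u,w)=\|u\|+\frac1{2\pi}\sin2\pi\big(\|w\|-\|u\|\big). \tag{3.7}$$

The remainder is $\rho(\|w\|-\|u\|)$, where $\rho(t)=t-(2\pi)^{-1}\sin2\pi t$. Since $\rho(0)=\rho'(0)=0$ and $|\rho''|\le2\pi$, this is a Newton PBA with $k=2\pi$.

Let $A$ be an admissible extension with constant $\ell$. Then

$$A(0,v,w)=\langle\psi(v),w\rangle+\omega_v(\|w\|),\qquad\psi(v)\in X^*,\quad\omega_v(0)=\omega_v(1).$$

Applying (2.3) at the points $w$ and $-w$ shows that $\operatorname{Lip}\psi\le\ell$. If $\|v\|=1$, interpolation at $0$ and $v$ gives $\langle\psi(v),v\rangle=1$. The map $\psi_1(v)=\frac12(\psi(v)-\psi(-v))$ has the same two properties, and it is bounded by $\ell$. Therefore $J(h)=\|h\|\psi_1(h/\|h\|)$ is a norming map with $\operatorname{Lip}J\le3\ell$. Hence $\ell/k\ge\mu(X)/(6\pi)$. $\square$

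## 4. Examples

We first determine the size of the constant in (3.6) for the usual norms on $\mathbf R^n$.

**Example 1.** Let $X=\ell_p^n$ with $n\ge4$, and put $m=\min\{p,\log_2n\}$. Then $\mu(X)$ satisfies the following bounds.

| Range of $p$ | Lower bound | Upper bound |
|---|---|---|
| $1\le p\le2$ | $n^{2/p-1}$ | $5n^{2/p-1}$ |
| $2\le p\le\infty$ | $\lfloor m\rfloor/4$ | $4m+12$ |

For the lower bounds, let $J$ be a norming map and $h=\sum\varepsilon_jx_j$. Since $h-\varepsilon_jx_j$ is independent of $\varepsilon_j$,

$$\mathbf E\|h\|^2=\sum_j\mathbf E\,\varepsilon_j\big\langle J(h)-J(h-\varepsilon_jx_j),x_j\big\rangle\le\operatorname{Lip}J\sum_j\|x_j\|^2 .$$

For $p\le2$, take the unit vectors. For $p\ge2$, put $N=\lfloor m\rfloor$ and take the $N$ coordinate functions in $L_p(\{-1,1\}^N)$ with the uniform probability measure. This space embeds isometrically in $\ell_p^n$. The coordinate functions have norm 1, and each signed sum of them has norm at least $N2^{-N/p}\ge N/2$.

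For the upper bounds, suppose that $\|\cdot\|_0\le\|\cdot\|\le d\|\cdot\|_0$ and that the duality map $J_0$ of $\|\cdot\|_0$ has Lipschitz constant $\mu_0$. Put $\varrho(h)=\|h\|/\|h\|_0$. Then $J=\varrho^2J_0$ is a norming map for $\|\cdot\|$. Since

$$|\varrho(h')-\varrho(h)|\,\|h\|_0\le2d\|h-h'\|,$$

we get $\operatorname{Lip}J\le d^2(\mu_0+4)$. For $p\le2$, use the Euclidean norm, with $d=n^{1/p-1/2}$ and $\mu_0=1$. For $p\ge2$, use half the $\ell_m^n$ norm, with $d=2$ and $\mu_0=m-1$.

In particular, for the maximum norm, which is the norm used in [2, Section 4] and in [6], the optimal ratio $\ell/k$ for admissible extensions has order $\log n$. The scalar operator (3.7) already requires this loss.

**Example 2.** The obstruction of Theorem 2 can occur even when all the Newton models are invertible. Let $D$ be the unit ball and $Y=\mathcal R^*$ the target space in its proof. On $D\times Y$, with the maximum of the two norms, set

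$$F(w,z)=(w,z),\qquad B\big((u,z'),(w,z)\big)=(w,\;z-\operatorname{ev}_{u,w}).$$

This is a Newton PBA with $k=1$. Every model is a bijection of $D\times Y$, and both it and its inverse have Lipschitz constant at most 3. Newton's method is well defined and reaches the zero of $F$ in at most two steps from every starting point. Nevertheless $B$ has no secant extension. Restricting one to $D\times\{0\}$ and taking its second component would give a secant extension of (2.4) with $F=0$.
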